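# LOWER BOUNDS FOR SELF-DUAL POLYNOMIAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Cottle [3, Section III] showed that the complementarity problem of a positive semi-definite matrix, symmetric or not, is equivalent to a quadratic program which coincides with its own dual. Symmetric duality and self-duality were extended to convex-concave functions in [4] and [12]. Krauss [11] proved that every maximal monotone map comes from a skew-symmetric convex-concave function; see also [7,8]. These general constructions need not produce polynomials. Juditsky and Nemirovski [10] gave conic reformulations for several structured classes of monotone maps.

The present paper determines how far Cottle's equivalence extends within polynomial programs on polyhedra. No earlier lower bound on the degree or size of such a self-dual program is known to the author.

Let $F$ be a monotone polynomial map. Let $K(x,y)=-K(y,x)$ be a polynomial which is convex in $x$ for $x,y\ge0$. The programs to be compared are:

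COMPLEMENTARITY PROBLEM

(1a) Minimize $z'(F(z)+q)$

(1b) subject to $F(z)\ge -q$

(1c) and $z\ge0$;

SELF-DUAL PROBLEM

(2a) Minimize $\Phi(x,y)=K(x,y)-y'\nabla_yK(x,y)+q'x$

(2b) subject to $-\nabla_yK(x,y)\ge -q$

(2c) and $x\ge0,\ y\ge0$.

For $F(z)=Bz$ and $K=\frac12(x-y)'B(x+y)$, these are problems (13) and (18) of [3], with the harmless restriction $y\ge0$ added. The principal example below is

$$F_\mu(z)=\big(\tfrac13z_1^3,\ z_2+z_1^2\big)+\mu z,\qquad \mu\ge0. \tag{3}$$

A *formulation*, defined precisely below, is a self-dual polynomial problem on a polyhedron, possibly with auxiliary variables. An affine map recovers $z$, and $q$ enters, as in [3], only as a linear cost on the recovered vector. It is *exact* if it gives the correct solutions for every $q$. The results are as follows.

(i) Every monotone map of degree at most two has an exact formulation of degree three, without auxiliary variables.

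(ii) There is a strongly monotone cubic map in two variables for which (1) has no exact formulation, of any degree, in any number of variables.

(iii) A formulation of degree $D\ge3$, with $N$ variables and $m$ inequalities, which solves (1) for $F_0$ within $\varepsilon$ must have $m+N\log D\ge c\log(1/\varepsilon)-C$.

(iv) For $F_\mu$ on the square $[-1,1]^2$, with $0<\mu\le\frac12$, the least value of $N+m$ in an exact formulation of fixed degree $D\ge3$ has order $\log(1/\mu)$. Without auxiliary variables, the least degree of a polynomial $K$ generating $F_\mu$ has order $1/\mu$.

(v) The order $1/\mu$ is the worst possible up to a logarithm, among maps of fixed degree and bounded coefficients on a fixed compact convex set.

### Notation and Terminology

A prime denotes transposition, a dot denotes differentiation in a scalar variable, and $\nabla F$ is the Jacobian matrix. Positive constants $c,C$, and those implied by $O(\cdot)$, are absolute unless otherwise stated.

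A map $F$ is *monotone* on a convex set $Z$ if $(F(x)-F(y))'(x-y)\ge0$ there. It is *strongly monotone* if $F(z)-\mu z$ is monotone for some $\mu>0$. Problem $V(F,Z,q)$ asks for $z\in Z$ with $(F(z)+q)'(w-z)\ge0$ for all $w\in Z$. On the orthant, its solutions are the feasible points of (1) with value zero.

A *kernel* on a convex set $\Omega$ is a polynomial $K(x,y)=-K(y,x)$ which is convex in $x\in\Omega$ for each $y\in\Omega$, and hence concave in $y$. It *generates* the map $G(z)=\nabla_xK(z,z)$. Since $K(z,z)=0$,

$$G(y)'(x-y)\le K(x,y)\le G(x)'(x-y)\qquad(x,y\in\Omega). \tag{4}$$

In particular, $G$ is monotone on $\Omega$.

A *formulation* consists of:

- a polyhedron $\Omega\subset R^N$, $N\ge1$, defined by $m$ inequalities and any number of equations;
- a kernel $K$ on $\Omega$ of degree at most $D$, where $D\ge3$, generating a map $G$;
- an affine map $\pi$, with linear part $E$.

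Its *solutions at $q$* are those of $V(G,\Omega,E'q)$. It is *exact* for $(F,Z)$ if, for every $q$, $\pi$ maps these solutions onto the solution set of $V(F,Z,q)$. This is the analogue of an extended formulation in linear programming [14].

Saddle problems which are not self-dual are also covered. As in [3, (21)], a convex-concave polynomial $L$ on a product of polyhedra gives the kernel $L(\xi,\bar\eta)-L(\bar\xi,\eta)$ in $x=(\xi,\eta)$ and $y=(\bar\xi,\bar\eta)$.

## II. Quadratic Maps

Suppose that $K$ is a kernel on the orthant generating $F$, and put $K_q=K+q'(x-y)$. If $(x,y)$ is feasible for (2), concavity gives $K_q(x,w)\le\Phi(x,y)$ for all $w\ge0$. Taking $w=x$ shows that $\Phi\ge0$.

If $\Phi(x,y)=0$, then $x$ maximizes $K_q(x,\cdot)$ on the orthant. The gradient of this function at $x$ is $-(F(x)+q)$, so $x$ is feasible for (1) with value zero. Conversely, any such $x$ makes $(x,x)$ feasible for (2) with value zero. To extend Cottle's equivalence it therefore suffices to find a kernel.

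THEOREM 1: *A polynomial map $F$ of degree at most two which is monotone on a convex set $Z$ is generated by a kernel on $Z$ of degree at most three.*

PROOF: Put $\hat F(x,y)=F(y)+\frac12\nabla F(y)(x-y)$. This operation sends the monomials $1$, $z_i$, $z_iz_j$ to $1$, $\frac12(x_i+y_i)$, $\frac12(x_iy_j+x_jy_i)$. Thus $\hat F$ is symmetric, and

$$K(x,y)=(x-y)'\hat F(x,y)$$

is skew-symmetric and generates $F$. Its quadratic part in $x$ is $\frac12x'\nabla F(y)x$. For $y\in Z$, monotonicity makes this form nonnegative on vectors parallel to $Z$. Hence $K$ is convex in $x\in Z$.

## III. A Cubic Map

Put $u(z)=z_2+\frac12z_1^2$. Expansion gives

$$(F_0(x)-F_0(y))'(x-y)=(u(x)-u(y))^2+\tfrac1{12}(x_1-y_1)^4, \tag{5}$$

so $F_0$ is strictly monotone on the plane. For $0\le t\le1$ let

$$z(t)=\big(t,\ 1-\tfrac12t^2\big),\qquad f(t)=F_0(z(t))=\big(\tfrac13t^3,\ 1+\tfrac12t^2\big).$$

Then $z(t)$ is the only solution of $V(F_0,R^2_+,-f(t))$, and

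$$\dot z'\dot f=0,\qquad \ddot z'\ddot f=-1. \tag{6}$$

The first lemma shows that a map generated by a kernel can bend very little in a direction where it is barely monotone. This will conflict with (6).

LEMMA 1: *Let $k$ be a kernel on $[-1,1]^2$ generating $g$. Suppose that every partial derivative of $k$ involving at least two differentiations in $x$ is bounded by $M$ on $[-1,1]^4$. Then*

$$|\partial_1^2g_2(0)|\le C(M)\,\big(\partial_1g_1(0)\big)^{1/4}.$$

PROOF: Constants in this proof depend on $M$. By skew-symmetry, derivatives involving two differentiations in $y$ are also bounded. Write $a,b,d$ for $\partial/\partial x_1$, $\partial/\partial y_1$, $\partial/\partial x_2$. At the origin $abk=0$, so

$$\partial_1g_1=a^2k=-b^2k,\qquad \partial_1^2g_2=d(a+b)^2k.$$

It suffices to show that $\partial_1g_1(0)\le s^4$, with $0<s\le1$, implies $\partial_1^2g_2(0)=O(s)$.

Let $\varphi$ be the restriction of $a^2k$ or $-b^2k$ to a coordinate axis. Then $\varphi\ge0$ and $\varphi(0)\le s^4$. Taylor's formula at $\pm s^2$ gives $\dot\varphi(0)=O(s^2)$. In particular, $da^2k$ and $db^2k$ are $O(s^2)$ at the origin. Also

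$$0\le\varphi(s)+\varphi(-s)=\ddot\varphi(0)s^2+O(s^4). \tag{7}$$

Apply (7) to $-b^2k$ on the $x_1$-axis. It gives $a^2b^2k(0)\le O(s^2)$. Next apply it to $a^2k$ on the $y_1$-axis. It gives $a^2k=O(s^4)$ at the point $y_1=s$ of that axis.

Convexity in $x$ implies $(adk)^2\le(a^2k)(d^2k)$. Therefore $adk=O(s^2)$ both at that point and at the origin. Taylor's formula now gives $abdk(0)=O(s)$, as required.

The second lemma is a Bernstein inequality for algebraic functions. Inequalities of this kind are known [13]; a proof of the form needed here is included.

LEMMA 2: *Let $P(t,y)\ne0$ be a complex polynomial of degree at most $\Delta$, where $\Delta\ge2$. There is an interval $J\subset[0,1]$ of length $1/(16\Delta^3)$ with the following property. Every analytic solution of $P(t,\varphi(t))=0$ on an open subinterval of $J$ satisfies*

$$|\dot\varphi|\le A|\varphi|,\qquad|\ddot\varphi|\le A^2|\varphi|,\qquad\text{where }A=C\Delta^6\ge1.$$

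PROOF: Remove repeated factors and write $P=\sum c_j(t)y^j$. It may be assumed that $P$ involves $y$. The nonzero $c_j$ and the discriminant in $y$ have at most $3\Delta^2$ zeros altogether. Hence some open complex disc of radius $R=1/(8\Delta^2)$, with a diameter in $[0,1]$, contains none of them. On this disc the roots of $P$ are distinct holomorphic functions, each identically zero or nowhere zero.

Let $t_0$ be the center, and pass to the concentric disc of radius $r=R/(2\Delta)$. There each $\log|c_j|$ differs from its value at $t_0$ by at most 1. At a nonzero root $\varphi$, the two largest terms $|c_j\varphi^j|$ differ by a factor of at most $\Delta$. Thus $\log|\varphi|$ lies within $2+\log\Delta$ of one of the at most $\Delta^2$ numbers

$$(j-i)^{-1}\log|c_i(t_0)/c_j(t_0)|.$$

By connectedness, its oscillation on the disc is $O(\Delta^3)$. The interior estimates for harmonic functions then bound the first two derivatives of $\log\varphi$ by $O(\Delta^3/r)$ and $O(\Delta^3/r^2)$ on the disc of radius $r/2$. Take for $J$ the real diameter of that disc.

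THEOREM 2: *Let $0\le\varepsilon\le1$. Suppose that, for each $t\in[0,1]$, a formulation has a solution at $q=-f(t)$, and that every such solution $\zeta$ satisfies $|\pi(\zeta)-z(t)|\le\varepsilon$. Then*

$$\varepsilon\ge c\,(2^mD^N)^{-240}.$$

No bound is assumed on the coefficients of the formulation or on the size of its solutions.

PROOF: Put $\Theta=2^mD^N$.

*(a) An algebraic curve of solutions.* Let $\zeta(t)$ be the solution of least norm at $-f(t)$. It is semialgebraic in $t$, and so is analytic outside a finite set [2].

For $\eta>0$, let $\zeta_\eta(t)$ be the unique solution obtained when $G(\zeta)$ is replaced by $G(\zeta)+\eta\zeta$. For a solvable problem with a continuous monotone map, these regularized solutions converge to the solution of least norm [5, Section 12.2]. Thus $\zeta_\eta(t)\to\zeta(t)$ for each $t$ as $\eta\to0$.

Suppose that $\zeta_\eta(t)$ lies in the relative interior of a face of $\Omega$, with affine hull $U$. Then $G(\zeta)+\eta\zeta-E'f(t)$ is orthogonal to the directions of $U$ at $\zeta=\zeta_\eta(t)$. This condition consists of $\dim U$ equations of degree at most $D$ in $(t,\zeta)\in R\times U$. Their Jacobian in $\zeta$ has positive definite symmetric part at the point in question. The point therefore lies on a one-dimensional component of the complex zero set.

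By Bézout's inequality [9], the degrees of the components have sum at most the product of the degrees of the equations. There are at most $2^m$ faces, so the graph of $\zeta_\eta$ lies on a complex curve of degree at most $\Theta$.

Consequently, if $\ell$ is affine and $p$ has degree at most two, then $\ell(\zeta_\eta(t))+p(t)$ is a root of a nonzero polynomial $P_\eta(t,y)$ of degree at most $2\Theta$. Normalize $P_\eta$ and take a convergent subsequence as $\eta\to0$. The same conclusion follows for $\ell(\zeta(t))+p(t)$.

*(b) Choice of a point.* Put $\Delta=2(N+m+2)\Theta$. Delete from $[0,1]$ open neighborhoods of the finitely many singular points of $\zeta$, of total length less than $1/(16\Delta^3)$. Call the remaining compact set $I$, and let $B\subset\Omega$ be the convex hull of $\zeta(I)$.

Choose $\omega_0,\dots,\omega_j\in\zeta(I)$ spanning a simplex of largest volume in the affine hull of $B$. By Cramer's rule,

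$$\zeta(t)=\omega_0+\sum_{i=1}^j\beta_i(t)(\omega_i-\omega_0),\qquad|\beta_i(t)|\le1\quad(t\in I).$$

Part (a) applies to the $\beta_i$, to the slacks of the $m$ inequalities, and to the two components of $\pi(\zeta(t))-z(t)$. Apply Lemma 2 to the product of their polynomials. The set $J\cap I$ contains an open interval on which $\zeta$ is analytic and stays in the relative interior of one face.

Fix $t$ in that interval, and write $\zeta=\zeta(t)$, $v=\dot\zeta(t)$, $w=\ddot\zeta(t)$. Put $\lambda=1/(4ND^2A)$. The estimates of Lemma 2 for the three kinds of functions give, respectively,

$$\lambda v,\ \lambda^2w\in(B-B)/(4D^2), \tag{8}$$

$$\zeta+\lambda x_1v+\lambda^2x_2w\in\Omega\qquad(|x_1|,|x_2|\le1), \tag{9}$$

$$Ev=\dot z+O(A\varepsilon),\qquad Ew=\ddot z+O(A^2\varepsilon). \tag{10}$$

For (9), note that each slack changes by at most $\lambda A+\lambda^2A^2<1$ times its value. It follows that

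$$k(x,y)=K(\zeta+\lambda x_1v+\lambda^2x_2w,\ \zeta+\lambda y_1v+\lambda^2y_2w)$$

is a kernel on $[-1,1]^2$.

*(c) Bounds on its derivatives.* Let $\zeta_i=\zeta(t_i)$ be points of $\zeta(I)$. Adding the inequalities which define two solutions gives

$$(G(\zeta_i)-G(\zeta_j))'(\zeta_i-\zeta_j)\le(f(t_i)-f(t_j))'E(\zeta_i-\zeta_j)\le C_0,$$

with $C_0$ absolute.

Let $X_0,X_1,Y\in B$ and $X_\theta=(1-\theta)X_0+\theta X_1$, where $0\le\theta\le1$. Mix convex representations of $X_0$ and $X_1$ to obtain $X_\theta=\sum p_i\zeta_i$, and write $Y=\sum r_j\zeta_j$. Convexity, concavity, and (4) give

$$(1-\theta)K(X_0,Y)+\theta K(X_1,Y)\le\sum p_ir_j\,G(\zeta_i)'(\zeta_i-\zeta_j),$$

$$K(X_\theta,Y)\ge\sum p_ir_j\,G(\zeta_j)'(\zeta_i-\zeta_j).$$

Thus the polynomial $\theta\mapsto K(X_\theta,Y)$ differs from its chord by at most $C_0$.

Markov's inequality states that $|\dot p|\le2D^2\max|p|$ on $[0,1]$ when $\deg p\le D$. Two applications give

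$$(X_1-X_0)'\nabla_x^2K(X_0,Y)(X_1-X_0)\le4D^4C_0.$$

The Hessian is positive semi-definite on vectors parallel to $\Omega$. Every vector of $B-B$ is a difference of two vectors of $B-X_0$. Hence all second derivatives in $x$ along vectors of $B-B$ are bounded by $(4D^2)^2C_0$ on $B\times B$. By Markov's inequality again, each further differentiation in $x$ or $y$ along such a vector multiplies the bound by at most $4D^2$.

By (8), every derivative of $k$ involving at least two differentiations in $x$ is now bounded by $C_0$ at the origin. Its Taylor series bounds it by $e^4C_0$ on $[-1,1]^4$. Lemma 1 therefore applies with an absolute constant.

*(d) Conclusion.* Near the chosen $t$, the vector $G(\zeta(t))-E'f(t)$ is orthogonal to the face, and hence to the fixed vectors $v$ and $w$. Differentiate, and use (6) and (10):

$$v'\nabla G\,v=(Ev)'\dot f=O(A\varepsilon),$$

$$w'\nabla G\,w+w'\nabla^2G[v,v]=(Ew)'\ddot f=-1+O(A^2\varepsilon).$$

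Here $w'\nabla G\,w\ge0$. For the map $g$ generated by $k$, it follows that

$$\partial_1g_1(0)=\lambda^2v'\nabla G\,v=O(\varepsilon),\qquad \partial_1^2g_2(0)=\lambda^4w'\nabla^2G[v,v]\le-\lambda^4+O(\varepsilon).$$

Lemma 1 gives $\lambda^4=O(\varepsilon^{1/4})$. Since $D$ and $N+m+2$ are at most $\Theta$, one has $1/\lambda=O(\Theta^{15})$. The theorem follows.

COROLLARY: *All monotone polynomial maps of degree at most $d$ on $R^n_+$ have exact formulations if and only if $n=1$ or $d\le2$.*

PROOF: For $n=1$, take $K=\varphi(x)-\varphi(y)$ with $\dot\varphi=F$. For $d\le2$, use Theorem 1. In the remaining cases, an exact formulation for $(F_0(z_1,z_2),z_3,\dots,z_n)$ would contradict Theorem 2 with $\varepsilon=0$, on retaining the first two components of $\pi$.

## IV. Strongly Monotone Maps

Because Theorem 2 tolerates an error, it also applies to maps close to $F_0$.

LEMMA 3: *Let $F$ be monotone on a convex set $Z$ containing the arc $z(t)$, $0\le t\le1$. Suppose that $|F-F_0|\le\eta$ on $Z\cap[-2,2]^2$, with $\eta$ sufficiently small. Then every solution $\tilde z$ of $V(F,Z,-f(t))$ satisfies $|\tilde z-z(t)|\le C\eta^{1/3}$.*

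PROOF: Let $y$ be the point of the segment from $z=z(t)$ to $\tilde z$ at distance $\min(1,|\tilde z-z|)$ from $z$. Monotonicity gives $(F(y)-f(t))'(y-z)\le0$. By (5),

$$c|y-z|^4\le(F_0(y)-F_0(z))'(y-z)\le\eta|y-z|.$$

For small $\eta$ this forces $y=\tilde z$ and gives the estimate.

THEOREM 3: *Let $W(z)=\big((z_1+z_2)^3+z_2^3,\ z_2^3-z_1^3\big)$. The map $W(z)+z$ is strongly monotone on the plane and has no exact formulation on $R^2_+$.*

PROOF: The symmetric part of $\nabla W$ is $3\omega\omega'$, where $\omega=(z_1+z_2,z_2)'$. This proves the first assertion.

Each of the following operations preserves the existence of an exact formulation with given $N,m,D$.

(a) Replace $F(z)$ by $M'F(p+Mx)$ and $Z$ by $M^{-1}(Z-p)$, where $M$ is invertible. Then $\pi$ is replaced by $M^{-1}(\pi-p)$.

(b) Multiply $F$, and with it $K$, by a positive number.

(c) Add $Sz+b$ to $F$, where $S'=-S$, and add $\pi(x)'S\pi(y)+b'(\pi(x)-\pi(y))$ to $K$. In each problem, a point solves the new version at $q$ exactly when it solves the old one at $q+Sz+b$, with $z=\pi(\zeta)$ in the formulation.

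For $h>0$, a dilation and (b) turn $W(z)+z$ into $W(z)+h^3z$. Next apply (a) with

$$z_1=1+hx_1,\qquad z_2=1-2hx_1+3h^2x_2,$$

and divide by $27h^4$. Expansion shows that, up to a constant vector, the resulting map is

$$F_0(x)+h^{-1}(x_2,-x_1)+O(h)$$

on $[-2,2]^2$. Its domain contains this square when $h$ is small. Remove the constant and the skew-symmetric term by (c).

The map is still strongly monotone, so its problems are solvable. By Lemma 3, an exact formulation for $W(z)+z$ would thus yield formulations satisfying the hypothesis of Theorem 2 with $\varepsilon=O(h^{1/3})$ and fixed $N,m,D$. This is impossible as $h\to0$.

On the square $Q=[-1,1]^2$, the maps $F_\mu$ with $\mu>0$ do have exact formulations, and Theorem 2 gives the correct order of their size.

THEOREM 4: *Let $0<\mu\le\frac12$. Every exact formulation for $(F_\mu,Q)$ has $2^mD^N\ge c\mu^{-1/720}$. There is one with $D=3$ and $N+m=O(\log(1/\mu))$.*

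PROOF: The lower bound follows from Lemma 3 and Theorem 2.

The construction uses the folding device of Ben-Tal and Nemirovski [1], in a form for the parabola similar to that of [15]. Take the least $k$ with $4^{-k}\le\mu$. In the variables $a=a_0,b,s,a_1,\dots,a_k$, define $\Omega$ by

$$|a|\le1,\qquad|b+s|\le1,\qquad|a_k|\le2^{-k},\qquad|a_{j-1}|\le a_j+2^{-j}\quad(1\le j\le k),$$

$$2b+\sum_{j=1}^k(2^{1-j}a_j+4^{-j})\le0.$$

Squaring and summing the inequalities for $|a_{j-1}|$ shows that $a^2+2b\le4^{-k}\le\mu$ on $\Omega$. Put $\pi=(a,b+s)$ and

$$G=\big(-\tfrac23ab,\ \tfrac13(b+2a^2)+s,\ s-b,\ 0,\dots,0\big)+\mu E'\pi.$$

For a direction $\xi=(\alpha,\beta,\gamma,\dots)$,

$$\xi'\nabla G\,\xi=\tfrac13(a\alpha+\beta)^2-\tfrac13(a^2+2b)\alpha^2+\gamma^2+\mu|E\xi|^2\ge\tfrac23\mu|E\xi|^2. \tag{11}$$

Thus $G$ is monotone on $\Omega$, and Theorem 1 supplies a cubic kernel. Moreover, (11) shows that all solutions at a given $q$ have the same image under $\pi$.

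Let $z$ be the solution of $V(F_\mu,Q,q)$. Set $a=z_1$, $b=-\frac12z_1^2$, $s=u(z)$, and $a_j=|a_{j-1}|-2^{-j}$. Then $|a_j|\le2^{-j}$, and the sum in the last constraint equals $a^2-a_k^2$. Hence this point $\zeta$ lies in $\Omega$. It satisfies $\pi(\zeta)=z$ and $G(\zeta)=E'F_\mu(z)$. Since $\pi(\Omega)\subset Q$, it is a solution at $q$.

REMARK: The requirement that $\Omega$ be a polyhedron cannot be dropped from Theorem 2. Put $\mu=0$ above, and replace $a_1,\dots,a_k$ and their constraints by $a^2+2b\le0$. The identity in (11) shows that $G$ is strictly monotone on this set. Its cubic kernel then represents $(F_0,Q)$ exactly.

## V. The Degree of a Kernel

Cottle's equivalence uses no auxiliary variables in the kernel. Under that restriction the growth of the degree can be determined.

THEOREM 5: *For $0<\mu\le\frac12$, the least degree of a kernel on $Q$ generating $F_\mu$ lies between $c/\mu$ and $120/\mu$.*

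PROOF: *(a) Rescaling.* If the lower bound fails, there is a sequence of kernels $K$, of degrees $D$, with $D\mu\to0$. Put $h^2=\sqrt{\mu/D}$ and $R=h^{-2}$. Then $h$, $D/R$, and $\mu/h^2$ tend to zero. The polynomials

$$k_h(x,y)=h^{-4}K\big((hx_1,h^2x_2),(hy_1,h^2y_2)\big)$$

are kernels on the rectangles $|x_1|\le1/h$, $|x_2|\le R$. They generate $F_0(x)+(\mu h^{-2}x_1,\ \mu x_2)$.

By (4) they are locally uniformly bounded. Being convex-concave, they are also locally equi-Lipschitz. A subsequence therefore converges to a function $k$ on $R^2\times R^2$ which is skew-symmetric, convex in $x$, and satisfies (4) with $G=F_0$.

Fix $x_1$ and $y$; constants in this paragraph may depend on them. By (4), the polynomial $s\mapsto k_h((x_1,s),y)$ is $O(1+s^2)$ on $[-R,R]$. Subtract its quadratic interpolant at $-1,0,1$, and write the remainder as $(s^3-s)r(s)$. Then $|r(s)|\le C/|s|$ for $2\le|s|\le R$. Bernstein's inequality gives

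$$|\dot r|\le(2D/R)\max_{[-R,R]}|r|\qquad\text{on }[-R/2,R/2].$$

Hence $\max|r|\le C+(8D/R)\max|r|$. So $\max|r|$ stays bounded, and $\dot r\to0$ on bounded sets. Comparison with arbitrarily large fixed $s$ now shows that $r\to0$ pointwise.

Thus $k$ is a polynomial of degree at most two in $x_2$, and likewise in $y_2$. By (4), its total degree in $(x_2,y_2)$ is at most two.

*(b) The limit cannot exist.* Write

$$k=\alpha x_2^2+\beta x_2y_2+\gamma y_2^2+px_2+p_1y_2+p_0,$$

with coefficients depending on $(x_1,y_1)$. The part of degree two in $(x_2,y_2)$ is a limit of rescalings of $k$. It is therefore skew-symmetric and convex in $x$.

A finite convex function which is constant on a line is constant on every parallel line. Taking $y_2=0$ thus shows that $\alpha$ is nonnegative and independent of $x_1$. Being concave in $y_1$, it is constant, and then $\gamma=-\alpha$. The same fact about lines now shows that $\beta$ is independent of $x_1$. Skew-symmetry gives $\beta=0$.

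Next, $k$ is convex in $x_1$ and concave in $y_1$ for every real $x_2$. This forces $p$ to be affine in each of $x_1$ and $y_1$.

The function $\delta(x,y)=k(x,y)-F_0(y)'(x-y)$ is nonnegative and vanishes for $x=y$. Its $x_2$-derivative vanishes there too, so $\alpha=\frac12$ and $p(t,t)=t^2$. Hence $p=x_1y_1+\kappa(x_1-y_1)$ for a constant $\kappa$, and

$$\partial\delta/\partial x_2=x_2-y_2+(y_1+\kappa)(x_1-y_1).$$

A nonnegative quadratic with leading coefficient $\frac12$ is at least half the square of its derivative. The displayed derivative and its counterpart with $x,y$ exchanged have sum $-(x_1-y_1)^2$. Therefore

$$(F_0(x)-F_0(y))'(x-y)=\delta(x,y)+\delta(y,x)\ge\tfrac14(x_1-y_1)^4.$$

This contradicts (5) when $u(x)=u(y)$ and $x_1\ne y_1$.

*(c) The upper bound.* Let $\nu$ be the least odd integer with $\nu\ge13/\mu$. Let $j(s)=(T_\nu(s)/s)^4$ be Jackson's weight, where $T_\nu$ is the Chebyshev polynomial. One has $|T_\nu(s)|\le\min(1,\nu s)$ on $[0,1]$, and $|T_\nu(s)|\ge2\nu s/\pi$ on $[0,1/\nu]$. Hence $\int_0^1sj\le\nu^2$ and $\int_0^1j\ge(2/\pi)^4\nu^3$. The odd polynomial

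$$w(\sigma)=\int_0^{\sigma/3}j\Big/\int_0^1j$$

therefore satisfies $|w|\le1$ on $[-3,3]$ and $\int_0^3(1-w)\le19/\nu$.

Define $\psi$ by $\ddot\psi=1+w$ and $\psi(0)=\dot\psi(0)=0$. Then $\psi(\sigma)+\psi(-\sigma)=\sigma^2$. On $[-3,3]$, moreover, $\ddot\psi\ge0$ and $\dot\psi\ge-19/\nu$. Put

$$\sigma=u(x)-u(y),\qquad \ell=\sigma-\tfrac12(x_1-y_1)^2,$$

$$K=F_0(y)'(x-y)+\tfrac16\ell^2+\tfrac23\psi(\sigma)+\tfrac\mu2(|x|^2-|y|^2).$$

By (5), $K$ is skew-symmetric, and differentiation shows that it generates $F_\mu$. The function $\ell$ is affine in $x$, and $|\sigma|\le3$ on $Q\times Q$. Hence $\nabla_x^2K\succeq(\mu-13/\nu)I\succeq0$ there. The degree is at most $8\nu\le120/\mu$.

The last theorem shows that no map of bounded degree and coefficients behaves much worse than $F_\mu$.

THEOREM 6: *Let $Z\subset R^n$ be compact and convex. Let $F$ have degree at most $d$ and coefficients at most 1 in absolute value. Suppose that $\xi'\nabla F(z)\xi\ge\mu|\xi|^2$ for all $z\in Z$ and $\xi\in R^n$, where $0<\mu\le\frac12$. Then $F$ is generated by a kernel on $Z$ of degree at most $C(n,d,Z)\,\mu^{-1}\log(1/\mu)$.*

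PROOF: Constants here depend on $n,d,Z$, and $\mu$ may be assumed small. Put $H(z)=F(z)-\frac12\mu z$ and

$$T(x,y)=\tfrac12(H(x)+H(y))'(x-y).$$

Then $T$ is skew-symmetric and $\nabla_xT(z,z)=H(z)$. Let $Z_1$ be the closed neighborhood of $Z$ of radius $r=c\mu$, and let

$$\Sigma=\{(x,y)\in Z_1\times Z_1:|x-y|\le2r\}.$$

*(a) Extension from $\Sigma$.* Let $A_{py}(x)$ be the tangent affine function of $T(\cdot,y)$ at $p$. Then

$$2\big(T(x,y)-A_{py}(x)\big)=(H(x)-H(p))'(x-p)+\big(H(x)-H(p)-\nabla H(p)(x-p)\big)'(p-y).$$

If $c$ is small enough, the right side is at least $(\frac14\mu-Cr)|x-p|^2\ge0$ for $(p,y)\in\Sigma$ and $x\in Z_1$.

Let $M=O(1)$ bound $|\nabla_xT|$ on $Z_1\times Z_1$. Following the envelope constructions of [7,11], define

$$L(x,y)=\sup\Big\{\sum\lambda_iA_{p_iy_i}(x)-M\Big|\sum\lambda_iy_i-y\Big|\Big\},$$

where the supremum is over finite families $(p_i,y_i)\in\Sigma$ and convex weights $\lambda_i$. This function is finite and Lipschitz on $R^{2n}$. It is convex in $x$, and mixing two families shows that it is concave in $y$.

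Let $(x,y)\in\Sigma$. The family consisting of $(x,y)$ alone gives $L(x,y)\ge T(x,y)$. The reverse inequality follows by averaging

$$A_{p_iy_i}(x)\le T(x,y_i)\le-A_{yx}(y_i)=T(x,y)-\nabla_xT(y,x)'(y_i-y).$$

Thus $L=T$ on $\Sigma$. Replace $L$ by $\frac12(L(x,y)-L(y,x))$, which has the same properties and is skew-symmetric.

*(b) Smoothing.* Convolve $L$ with the Gaussian of covariance $\tau^2I$, where $\tau=r/(5\sqrt{\log(1/\mu)})$. The result $L_\tau$ is skew-symmetric and convex in $x$.

For $z\in Z$, the difference $L-T$ has polynomial growth and vanishes within distance $r$ of $(z,z)$. Smoothing changes the coefficients of $T$ by $O(\tau^2)$. Hence the derivatives of $L_\tau-T$ of order at most three at $(z,z)$ are

$$O\big(\tau^2+\tau^{-3}e^{-r^2/(4\tau^2)}\big)=O(\mu^2).$$

*(c) Truncation.* The function $L_\tau$ is entire, with

$$|L_\tau(a+ib)|\le C(1+|a|)e^{|b|^2/(2\tau^2)}.$$

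Fix a cube $[-R,R]^{2n}$ containing $Z\times Z$. On the product of its Bernstein ellipses of parameter $e^\mu$, one has $|b|=O(\mu)$, and so $|L_\tau|\le\mu^{-C}$. By Cauchy's estimate, the Chebyshev coefficients of total degree $j$ are $O(\mu^{-C}e^{-\mu j})$.

Truncate the Chebyshev series at total degree $C_1\mu^{-1}\log(1/\mu)$, with $C_1$ large. This gives a skew-symmetric polynomial $P$. By Markov's inequality, applied to each omitted term, the derivatives of $P-L_\tau$ of order at most three are $O(\mu^2)$ on the cube.

The polynomial map $h(z)=H(z)-\nabla_xP(z,z)$ and its first two derivatives are therefore $O(\mu^2)$ on $Z$. Set

$$K=P+\tfrac12(h(x)+h(y))'(x-y)+\tfrac\mu4(|x|^2-|y|^2).$$

This polynomial is skew-symmetric, generates $F$, and has the required degree. On $Z\times Z$ it satisfies $\nabla_x^2K\succeq(\frac12\mu-O(\mu^2))I\succeq0$, so it is a kernel.

REMARK: Theorem 5, applied to $\frac12F_\mu$, shows that the factor $\mu^{-1}$ in Theorem 6 is necessary. Whether the logarithm is necessary is not decided here.

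## REFERENCES

[1] Ben-Tal, A., and A. Nemirovski, "On Polyhedral Approximations of the Second-Order Cone," Mathematics of Operations Research, 26 (2001), pp. 193-205.

[2] Bochnak, J., M. Coste, and M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[3] Cottle, R. W., "Symmetric Dual Quadratic Programs," Operations Research Center, University of California, Berkeley, Research Report 19, 1962.

[4] Dantzig, G. B., E. Eisenberg, and R. W. Cottle, "Symmetric Dual Nonlinear Programs," Pacific Journal of Mathematics, 15 (1965), pp. 809-812.

[5] Facchinei, F., and J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[6] Fawzi, H., "On Representing the Positive Semidefinite Cone Using the Second-Order Cone," Mathematical Programming, 175 (2019), pp. 109-118. (A related obstruction to auxiliary variables, for convex cones, which also rests on quartics in one variable.)

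[7] Fitzpatrick, S., "Representing Monotone Operators by Convex Functions," Proceedings of the Centre for Mathematical Analysis, Australian National University, 20 (1988), pp. 59-65.

[8] Ghoussoub, N., "A Variational Theory for Monotone Vector Fields," arXiv:0804.0230, 2008.

[9] Heintz, J., "Definability and Fast Quantifier Elimination in Algebraically Closed Fields," Theoretical Computer Science, 24 (1983), pp. 239-277.

[10] Juditsky, A., and A. Nemirovski, "On Well-Structured Convex-Concave Saddle Point Problems and Variational Inequalities with Monotone Operators," arXiv:2102.01002, 2021.

[11] Krauss, E., "A Representation of Maximal Monotone Operators by Saddle Functions," Revue Roumaine de Mathématiques Pures et Appliquées, 30 (1985), pp. 823-837.

[12] Mond, B., and R. W. Cottle, "Self-Duality in Mathematical Programming," SIAM Journal on Applied Mathematics, 14 (1966), pp. 420-423.

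[13] Roytwarf, N., and Y. Yomdin, "Bernstein Classes," Annales de l'Institut Fourier, 47 (1997), pp. 825-858.

[14] Yannakakis, M., "Expressing Combinatorial Optimization Problems by Linear Programs," Journal of Computer and System Sciences, 43 (1991), pp. 441-466.

[15] Yarotsky, D., "Error Bounds for Approximations with Deep ReLU Networks," Neural Networks, 94 (2017), pp. 103-114.
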